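\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\n}{\mathbf{n}}
\newcommand{\hn}{\widehat{\mathbf{n}}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\frac{1}{\hn}\sum_{\bi\in\mathcal{I}_{\n}}}
\newcommand{\low}{\mathbf{1}_{\{f(Y)\le e_{\n}\}}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the convergence rate of kernel SAVE for spatial data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We give an elementary proof of the theorem of Affossogbe, Nkiet and Ogouyandjou on the rate of kernel sliced average variance estimation (SAVE) for a strongly mixing random field. It uses one variance bound and Fourier inversion, with no blocking, coupling or exponential inequality. It also weakens the hypotheses and removes a logarithm from the rate.

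\bigskip
\noindent\textbf{AMS subject classifications:} 62G05, 62G20.

\noindent\textbf{Key words:} SAVE; kernel estimator; random field; Fourier inversion.

\section{Introduction}

In the regression model of Li \cite{Li}, a real response $Y$ depends on a predictor $X\in\R^d$ through $N<d$ linear combinations:
\[
Y=g(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\]
with $g$ unknown and $\varepsilon$ independent of $X$. The span of the $\beta_j$ is the effective dimension reduction space. Two standard ways to estimate it are sliced inverse regression \cite{Li} and SAVE \cite{CW}, whose kernel versions for independent data were studied in \cite{ZF} and \cite{ZZ}. For strongly mixing random fields, the first method was treated by Loubes and Yao \cite{LY} and the second by Affossogbe, Nkiet and Ogouyandjou \cite{ANO}.

The main result of \cite{ANO}, its Theorem 3.1, is a rate for the estimator of the SAVE matrix. The argument given there, the only one we know of, imports two lemmas and the main theorem of \cite{LY}. It derives a further uniform estimate from Tran's spatial blocks \cite{Tran}, a coupling with independent variables and Bernstein's inequality, and then expands the error term by term.

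This note proves that theorem from scratch, by means of three observations.
\begin{itemize}
\item The stated rate only requires a uniform error of order $1/(b\sqrt n)$ for the kernel estimators, where $b$ is the bandwidth and $n$ the sample size. Fourier inversion gives this from covariances between pairs of sites.
\item The bandwidth is so small that a first-order bound on the bias suffices.
\item The SAVE matrix is the mean of one polynomial in the conditional moments, so all its terms can be handled together.
\end{itemize}
The tools are classical. The Fourier argument is due to Parzen \cite{Parzen} and was applied to dependent data by Bierens \cite{Bierens} and Andrews \cite{Andrews}. The covariance inequality is Ibragimov's \cite{Ibr}, with the usual proof by Hoeffding's identity (see \cite{Rio}). The comparison with a truncated denominator follows \cite{ZF,ANO}. We prove what we need of each.

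Section 2 recalls the estimator, Section 3 states the assumptions and results, and Section 4 contains the proofs.

\section{The kernel SAVE estimator for spatial data}

Vectors, matrices and pairs of these carry the Euclidean norm of their entries. Let $X$ have an invertible covariance matrix $\Sigma$, and let $Y$ have a density $f>0$ on $\R$. Put
\[
Z=\Sigma^{-1/2}(X-\E X),\quad r(y)=\E(Z\mid Y=y),\quad R(y)=\E(ZZ^T\mid Y=y),
\]
and $m=fr$, $M=fR$, $C=R-rr^T$. Since $\E R(Y)=\mathbf I_d$, the SAVE matrix is
\begin{equation}\label{Gamma}
\Gamma=\E\big[(\mathbf I_d-C(Y))^2\big]=-\mathbf I_d+\E\big[2r(Y)r(Y)^T+C(Y)^2\big].
\end{equation}

The data come from a stationary field $W_{\bi}=(Z_{\bi},Y_{\bi})$, $\bi\in(\mathbb N^*)^L$, each $W_{\bi}$ being distributed as $W=(Z,Y)$. The field is observed on $\mathcal I_{\n}=\prod_{\ell=1}^L\{1,\dots,n_\ell\}$, which has $\hn=n_1\cdots n_L$ sites, and limits are taken as $\min_\ell n_\ell\to\infty$. Given a kernel $K$ and positive sequences $b_{\n}\to0$ and $e_{\n}\to0$, set
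\[
\big(\widehat f_{\n},\widehat m_{\n},\widehat M_{\n}\big)(y)
=\frac1{\hn b_{\n}}\sum_{\bi\in\mathcal I_{\n}}K\Big(\frac{y-Y_{\bi}}{b_{\n}}\Big)\big(1,Z_{\bi},Z_{\bi}Z_{\bi}^T\big),
\]
\[
\widehat f_{e_{\n}}=\max\{e_{\n},\widehat f_{\n}\},\quad
\widehat r_{\n}=\frac{\widehat m_{\n}}{\widehat f_{e_{\n}}},\quad
\widehat R_{\n}=\frac{\widehat M_{\n}}{\widehat f_{e_{\n}}},\quad
\widehat C_{\n}=\widehat R_{\n}-\widehat r_{\n}\widehat r_{\n}^{\,T}.
\]
With $\overline Z$ the sample mean of the $Z_{\bi}$, the estimator of \cite{ANO} is
\begin{equation}\label{hatGamma}
\widehat\Gamma_{\n}=-\mathbf I_d+\avg\big[2\widehat r_{\n}(Y_{\bi})\widehat r_{\n}(Y_{\bi})^T+\widehat C_{\n}(Y_{\bi})^2\big]-2\overline Z\,\overline Z^T.
\end{equation}

\section{Assumptions and asymptotic results}

Each of Assumptions 3.2--3.6 below is implied by the assumption with the same number in \cite{ANO}. Assumption 3.1 serves only for the eigenvectors.

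\medskip
\noindent\textbf{Assumption 3.1.} The $N$ largest eigenvalues of $\Gamma$ are simple.

\medskip
\noindent\textbf{Assumption 3.2.} $K:\R\to\R$ is Lipschitz and compactly supported, and $\int K=1$.

\medskip
\noindent\textbf{Assumption 3.3.} For some $k\ge1$, the functions $f$, $m$ and $M$ are of class $C^k$ with bounded $k$-th derivatives.

\medskip
\noindent\textbf{Assumption 3.4.} $\E\big[(\|r(Y)\|^4+\|R(Y)\|^2)\low\big]=O(\hn^{-1/2})$.

\medskip
\noindent\textbf{Assumption 3.5.} There is a constant $D$ with $\|Z\|\le D$.

\medskip
\noindent\textbf{Assumption 3.6.} There is a function $\chi:\R_+\to\R_+$ such that, for $\bi\ne\bj$,
\[
\alpha_{\bi,\bj}:=\sup_{A\in\sigma(W_{\bi}),\,B\in\sigma(W_{\bj})}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\chi(\|\bi-\bj\|).
\]

In \cite{ANO}, $K$ is required to be both a density and of order $k\ge3$. A density cannot have zero second moment, so one of the two requirements must be relaxed. Assumption 3.2 imposes neither positivity nor vanishing moments, and so covers both choices.

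Write $\eta_{\n}=1/(e_{\n}b_{\n}\sqrt{\hn})$.

\begin{theorem}\label{main}
Suppose that Assumptions 3.2--3.6 hold, that $\chi(t)=O(t^{-\theta})$ for some $\theta>L$, and that $\hn b_{\n}^4=O(1)$. Then
\[
\widehat\Gamma_{\n}-\Gamma=O_p\big(\eta_{\n}+\eta_{\n}^4\big).
\]
\end{theorem}

This contains the main theorem of \cite{ANO}, which is stated in terms of $\phi_{\n}=b_{\n}^k+b_{\n}^{-1}\sqrt{(\log\hn)/\hn}$.

\begin{corollary}[Theorem 3.1 of \cite{ANO}]\label{source}
Suppose that Assumptions 3.2--3.6 hold, that $\chi(t)=O(t^{-\theta})$ for some $\theta>2L$, and that $\hn b_{\n}^3/\log\hn\to0$ and $\hn b_{\n}^{\theta_1}/\log\hn\to\infty$, where $\theta_1=(4L+\theta)/(\theta-2L)$. Then
\[
\widehat\Gamma_{\n}-\Gamma=O_p\Big(\frac1{\sqrt{\hn}}\Big)+\sum_{\ell=1}^4O_p\Big(\frac{\phi_{\n}^\ell}{e_{\n}^\ell}\Big)+O_p\Big(b_{\n}^k+\frac{\phi_{\n}^2}{e_{\n}^2}\Big).
\]
\end{corollary}

Let $\tau_j$ and $\widehat\tau_j$ be unit eigenvectors for the $j$-th largest eigenvalues of $\Gamma$ and $\widehat\Gamma_{\n}$, with signs chosen so that $\widehat\tau_j^{\,T}\tau_j\ge0$. As in \cite{ANO}, take $\beta_j=\Sigma^{-1/2}\tau_j$ and $\widehat\beta_j=\widehat\Sigma_{\n}^{-1/2}\widehat\tau_j$, where $\widehat\Sigma_{\n}$ is the sample covariance matrix of the $X_{\bi}=\E X+\Sigma^{1/2}Z_{\bi}$.

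\begin{corollary}\label{directions}
Under Assumption 3.1 and the hypotheses of Theorem \ref{main}, if $\eta_{\n}\to0$, then $\|\widehat\beta_j-\beta_j\|=o_p(1)$ for $1\le j\le N$.
\end{corollary}

\noindent\textbf{Remark.} Two corollaries are also stated in \cite{ANO}: a rate $\hn^{-1/2}$ for certain bandwidths, and consistency of the $\widehat\beta_j$ with no lower bound on $e_{\n}$. Neither follows from the bound in Corollary \ref{source}, because $\sqrt{\hn}\,\phi_{\n}/e_{\n}$ always tends to infinity and $\phi_{\n}/e_{\n}$ need not tend to zero. We do not claim those two statements.

\section{Proofs}

We write $b=b_{\n}$ and $e=e_{\n}$. The letter $c$ denotes nonrandom constants that do not depend on $\n$ or $y$. The hypotheses of Theorem \ref{main} are in force in Sections 4.1 and 4.2. The condition $\hn b^4=O(1)$ is used in the equivalent form
\begin{equation}\label{band}
b+\hn^{-1/4}=O\Big(\frac1{b\sqrt{\hn}}\Big).
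\end{equation}

\subsection{Preliminary results}

For a variable $\xi=h(W)$, with $h$ Borel and nonrandom, put $\xi_{\bi}=h(W_{\bi})$ and
\[
\nu_{\n}(\xi)=\avg\xi_{\bi}-\E\xi.
\]

\begin{lemma}\label{var}
If $\xi=h(W)$ takes values in $\R^q$ and $\|\xi\|\le B$, then $\E\|\nu_{\n}(\xi)\|\le cB/\sqrt{\hn}$, where $c$ depends only on $q$, $L$ and $\chi$.
\end{lemma}

\noindent\textit{Proof.} By scaling and taking coordinates, assume that $B=q=1$. Then $\xi_{\bi}+1=\int_{-1}^1\mathbf 1_{\{\xi_{\bi}>s\}}\,ds$, so
\[
|\mathrm{Cov}(\xi_{\bi},\xi_{\bj})|\le\int_{-1}^1\!\int_{-1}^1\big|\mathrm{Cov}(\mathbf 1_{\{\xi_{\bi}>s\}},\mathbf 1_{\{\xi_{\bj}>t\}})\big|\,ds\,dt\le4\alpha_{\bi,\bj}.
\]
Summing over pairs of sites gives
\[
\big(\E|\nu_{\n}(\xi)|\big)^2\le\E\big[\nu_{\n}(\xi)^2\big]\le\frac1{\hn}\Big(1+4\sum_{\bj\in\mathbb Z^L\setminus\{0\}}\chi(\|\bj\|)\Big),
\]
and the series converges because $\theta>L$. \hfill$\square$

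\begin{lemma}\label{unif}
The variable
$\Delta_{\n}=\sup_{y\in\R}\big\|(\widehat f_{\n},\widehat m_{\n},\widehat M_{\n})(y)-(f,m,M)(y)\big\|$
satisfies $\E\Delta_{\n}=O\big(1/(b\sqrt{\hn})\big)$.
\end{lemma}

\noindent\textit{Proof.} It suffices to treat one coordinate. Let $\xi$ be a coordinate of $(1,Z,ZZ^T)$, which is bounded by Assumption 3.5. Let $G(y)=f(y)\E(\xi\mid Y=y)$ be the corresponding coordinate of $(f,m,M)$, and $\widehat G$ its estimator.

\medskip
\noindent$\bullet$ \textit{Fluctuation.} Let $\kappa(t)=(2\pi)^{-1}\int K(u)\exp(-\mathrm itu)\,du$. Since $K$ is Lipschitz with compact support, $K$ and $K'$ are square integrable, and so is $(1+|t|)\kappa(t)$ by Plancherel's theorem. Hence $\int|\kappa|<\infty$ by the Cauchy--Schwarz inequality, and $K(u)=\int\kappa(t)\exp(\mathrm itu)\,dt$ for all $u$. Therefore
\[
\widehat G(y)-\E\widehat G(y)=\frac1b\int\kappa(t)\exp(\mathrm ity/b)\,\nu_{\n}\big(\xi\exp(-\mathrm itY/b)\big)\,dt.
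\]
The point $y$ appears only in a factor of modulus one. Lemma \ref{var}, applied for each $t$ with $\mathbb C=\R^2$, thus gives
\[
\E\sup_y|\widehat G(y)-\E\widehat G(y)|\le\frac1b\int|\kappa(t)|\;\E\big|\nu_{\n}\big(\xi\exp(-\mathrm itY/b)\big)\big|\,dt\le\frac c{b\sqrt{\hn}}.
\]

\noindent$\bullet$ \textit{Bias.} The derivative $G'$ is bounded. This is assumed if $k=1$, and for $k\ge2$ it follows from a standard interpolation argument: the Taylor polynomial $T_y(u)=\sum_{j<k}G^{(j)}(y)u^j/j!$ satisfies
\[
\int_0^1|T_y(u)|\,du\le\int_0^1|G(y+u)|\,du+\sup|G^{(k)}|\le\E|\xi|+\sup|G^{(k)}|,
\]
and all norms on polynomials of degree less than $k$ are equivalent, so its coefficient $G'(y)$ is bounded uniformly in $y$. Consequently
\[
|\E\widehat G(y)-G(y)|=\Big|\int K(u)\big(G(y-bu)-G(y)\big)\,du\Big|\le cb,
\]
and (\ref{band}) completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

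For $x=(v,V)\in\R^d\times\R^{d\times d}$, put
\[
Q(x)=2vv^T+(V-vv^T)^2.
\]
The entries of $Q$ are polynomials whose monomials have degree $2$, $3$ or $4$. Hence, for $\|x\|\le D+D^2$ and every $h$,
\begin{equation}\label{poly}
\|Q(x)\|\le c\|x\|^2,\qquad\|Q(x+h)-Q(x)\|\le c\big(\|h\|+\|h\|^4\big).
\end{equation}
Let $f_e=\max\{e,f\}$ and
\[
\rho=(r,R),\qquad\rho_e=\frac{(m,M)}{f_e}=\frac f{f_e}\,\rho,\qquad\widehat\rho=(\widehat r_{\n},\widehat R_{\n}).
\]
Then $\|\rho_e\|\le\|\rho\|\le D+D^2$ pointwise. By (\ref{Gamma}) and (\ref{hatGamma}), we have $\widehat\Gamma_{\n}-\Gamma=A_{1\n}+A_{2\n}+A_{3\n}$, where
\begin{align*}
A_{1\n}&=\nu_{\n}\big(Q(\rho(Y))\big)-2\overline Z\,\overline Z^T,\\
A_{2\n}&=\avg\big[Q(\rho_e(Y_{\bi}))-Q(\rho(Y_{\bi}))\big],\\
A_{3\n}&=\avg\big[Q(\widehat\rho(Y_{\bi}))-Q(\rho_e(Y_{\bi}))\big].
\end{align*}

\noindent$\bullet$ \textit{The term $A_{1\n}$.} Both $Q(\rho(Y))$ and $Z$ are bounded, and $\overline Z=\nu_{\n}(Z)$. Lemma \ref{var} gives $A_{1\n}=O_p(\hn^{-1/2})$.

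\medskip
\noindent$\bullet$ \textit{The term $A_{2\n}$.} We have $\rho_e=\rho$ wherever $f>e$. The first bound in (\ref{poly}) and the Cauchy--Schwarz inequality give
\begin{align*}
\E\|A_{2\n}\|&\le c\,\E\big[\|\rho(Y)\|^2\low\big]\\
&\le c\,\Big(\E\big[\|r(Y)\|^4\low\big]\Big)^{1/2}+c\,\E\big[\|R(Y)\|^2\low\big].
\end{align*}
By Assumption 3.4, $A_{2\n}=O_p(\hn^{-1/4})$.

\medskip
\noindent$\bullet$ \textit{The term $A_{3\n}$.} Since $\widehat f_e\ge e$ and $|f_e-\widehat f_e|\le|f-\widehat f_{\n}|$, the identity
\[
\widehat\rho-\rho_e=\frac{(\widehat m_{\n}-m,\widehat M_{\n}-M)+(f_e-\widehat f_e)\rho_e}{\widehat f_e}
\]
shows that $\sup_y\|\widehat\rho(y)-\rho_e(y)\|\le c\Delta_{\n}/e$, which is $O_p(\eta_{\n})$ by Lemma \ref{unif}. The second bound in (\ref{poly}) gives $A_{3\n}=O_p(\eta_{\n}+\eta_{\n}^4)$.

\medskip
Finally, $\hn^{-1/2}\le\hn^{-1/4}=O(e\eta_{\n})=O(\eta_{\n})$ by (\ref{band}), so the bound on $A_{3\n}$ absorbs the other two. \hfill$\square$

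\subsection{Proof of Corollary \ref{source}}

Eventually $b^3\le(\log\hn)/\hn$, so $\hn b^4\le\hn^{-1/3}(\log\hn)^{4/3}\to0$ and Theorem \ref{main} applies. It remains to note that $\eta_{\n}\le\phi_{\n}/e$ once $\hn\ge3$. \hfill$\square$

\subsection{Proof of Corollary \ref{directions}}

Theorem \ref{main} gives $\widehat\Gamma_{\n}\to\Gamma$ in probability. Lemma \ref{var}, applied to the bounded variables $X$ and $XX^T$, gives $\widehat\Sigma_{\n}\to\Sigma$ in probability. On symmetric matrices, the $j$-th unit eigenvector, with our choice of sign, is continuous at $\Gamma$ because its eigenvalue is simple. The map $A\mapsto A^{-1/2}$ is continuous at $\Sigma$. The continuous mapping theorem yields the claim. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ANO} M.M.R. Affossogbe, G.M. Nkiet, C. Ogouyandjou, Dimension reduction in spatial regression with kernel SAVE method, C. R. Math. 359 (2021) 475--479. Our numbering and comments refer to the version arXiv:1909.09996.

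\bibitem{Andrews} D.W.K. Andrews, Nonparametric kernel estimation for semiparametric models, Econometric Theory 11 (1995) 560--596.

\bibitem{Bierens} H.J. Bierens, Uniform consistency of kernel estimators of a regression function under generalized conditions, J. Amer. Statist. Assoc. 78 (1983) 699--707.

\bibitem{CW} R.D. Cook, S. Weisberg, Sliced inverse regression for dimension reduction: Comment, J. Amer. Statist. Assoc. 86 (1991) 328--332.

\bibitem{Ibr} I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962) 349--382.

\bibitem{Li} K.C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316--327.

\bibitem{LY} J.M. Loubes, A.F. Yao, Kernel inverse regression for random fields, Int. J. Appl. Math. Stat. 32 (2013) 1--26. See also arXiv:0812.3254.

\bibitem{Parzen} E. Parzen, On estimation of a probability density function and mode, Ann. Math. Statist. 33 (1962) 1065--1076.

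\bibitem{Rio} E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, 2017.

\bibitem{Tran} L.T. Tran, Kernel density estimation on random fields, J. Multivariate Anal. 34 (1990) 37--53.

\bibitem{ZF} L.X. Zhu, K.T. Fang, Asymptotics for kernel estimate of sliced inverse regression, Ann. Statist. 24 (1996) 1053--1068.

\bibitem{ZZ} L.P. Zhu, L.X. Zhu, On kernel method for sliced average variance estimation, J. Multivariate Anal. 98 (2007) 970--991.

\end{thebibliography}

\end{document}
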